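# THE APPROXIMATION THRESHOLD OF SELF-RANK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The *self-rank* $S_K(\mathbf A)$ of a dataset $\mathbf A\in\mathbb Q^{N\times M}$ is the least number of columns whose span approximates $\mathbf A$ as well as its best rank-$K$ approximation does. We ask how accurately it can be estimated. If the condition number is at most $\kappa$, volume sampling finds $\lceil r^*\rceil$ such columns, where $r^*$ is an explicit number of order $\min\{\kappa^2K,\sqrt{KN}\}$. We prove that this is asymptotically the best that an efficient algorithm can do, even on datasets for which $K$ columns suffice.

Assume the Exponential Time Hypothesis (ETH). Let $K$ and $\kappa>1$ be efficiently computable functions of $N$ with $(\log N)^{\omega(1)}\le K=o(N)$. Then, for every fixed $\varepsilon>0$, no polynomial-time algorithm distinguishes $S_K(\mathbf A)=K$ from $S_K(\mathbf A)\ge(1-\varepsilon)r^*$. For $K=1$ and unrestricted condition number, the weaker assumption $\mathrm{FPT}\ne\mathrm W[1]$ rules out the factor $N^{1/2-\varepsilon}$, while $\sqrt N+2$ is achievable. Both results also exclude algorithms that take time polynomial in the input size multiplied by any computable function of $N$.

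## INTRODUCTION

The truncated SVD summarizes a dataset by vectors that are not samples. When actual samples are required, more of them are needed to reach the same accuracy. Anonymous (n.d.) calls this number the self-rank, and proposes a heuristic, adaptive SP-RD, that estimates it while selecting the samples. The heuristic succeeds on synthetic data with planted representatives, but its estimate is not proved to be close to the true value. We determine how close any efficient estimate can be.

Let $\mathbf A$ have $N$ rows and rank $N$, and let $\kappa(\mathbf A)=\sigma_1/\sigma_N$. Write $\mathbf A_K$ for a best rank-$K$ approximation, where $1\le K<N$. Write $\pi_{\mathbb S}(\mathbf A)$ for the projection of $\mathbf A$ onto the span of the columns indexed by $\mathbb S$. Define

$$\mathrm{OPT}_r(\mathbf A)=\min_{|\mathbb S|\le r}\|\mathbf A-\pi_{\mathbb S}(\mathbf A)\|_F^2,\qquad S_K(\mathbf A)=\min\{r:\mathrm{OPT}_r(\mathbf A)\le\|\mathbf A-\mathbf A_K\|_F^2\}.$$

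Always $S_K(\mathbf A)\ge K$, with equality exactly when $K$ samples are as good as the SVD. Our results involve the number $r^*=r^*(N,K,\kappa)$, the unique solution $r\ge K$ of

$$\frac{r}{\kappa^2K}+\frac{r(r-K)}{K(N-K)}=1.\tag{1}$$

It satisfies $r^*<N$ and $r^*\le\min\{\kappa^2K,\;K+\sqrt{KN}\}$. The contributions are the following.

- Under ETH, the approximation threshold of self-rank is $(1+o(1))\,r^*/K$, for efficiently computable $K$ and $\kappa$ with $(\log N)^{\omega(1)}\le K=o(N)$. The lower bound holds even for deciding between $S_K=K$ and a nearly maximal self-rank.
- Under $\mathrm{FPT}\neq\mathrm W[1]$, a slightly weaker bound holds for every such $K=o(N)$, including constant $K$. It gives the optimal exponent $1/2$ for $K=1$.
- Both follow from a hiding theorem. Under the same assumptions, an efficiently constructible dataset in general position can be rebuilt, with exactly the same matrix $\mathbf A\mathbf A^T$, so that it is hard to tell whether a few samples span a prescribed subspace or all optimal errors are essentially unchanged.

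## RELATED WORK AND MOTIVATION

Upper bounds for the column subset selection problem (CSSP) are well understood. Volume sampling was introduced by Deshpande et al. (2006) and derandomized by Deshpande & Rademacher (2010). Boutsidis et al. (2014) and Guruswami & Sinop (2012) obtained the trade-off between the number of columns and the error. Dereziński et al. (2020) gave bounds adapted to the spectrum.

The matching lower bounds in these papers are matrices that have no good subset. They do not show that a good subset is difficult to find when one exists, and that is the task of a self-rank estimator.

Table 1 lists computational lower bounds; Ipsen & Saibaba (2025) treat other selection criteria. We know of no earlier result that excludes even a factor of 2 for self-rank. Such a result must show that many *extra* columns do not help. For a factor near $\sqrt N$, the number of extra columns must exceed every fixed power of the size of the hidden solution.

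**Table 1:** Hardness of column selection. The last two rows are subject to the conditions of Theorem 2.

| Source | Assumption | Hard task |
|---|---|---|
| Shitov (2017) | $\mathrm P\ne\mathrm{NP}$ | exact CSSP |
| Çivril (2014) | Unique Games | some constant factor in the error, no extra columns |
| Bhaskara et al. (2025) | $\mathrm{SAT}\notin\mathrm{DTIME}(n^{O(\log\log n)})$ | any factor in the error, under additional partition constraints |
| Theorem 2(a) | ETH | factor $(1-\varepsilon)r^*/K$ in the self-rank |
| Theorem 2(b) | $\mathrm{FPT}\ne\mathrm W[1]$ | factor $N^{1/2-\varepsilon}$ in the self-rank, $K=1$ |

Our reduction is related to the problem of finding a short linear dependency; see Bhattacharyya et al. (2021), Hirahara et al. (2026) and arXiv:2612.12869. We claim no new result on that problem. One short dependency is not enough for the sharp threshold. We need a small set of vectors whose nullity is almost its whole size, as in robust subspace recovery (Hardt & Moitra, 2013).

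Several ingredients are borrowed:

- Vandermonde vectors placed on an incidence structure appear in Bhattacharyya et al. (2021) and Hair & Sahai (2026).
- Comparing assignments through the coordinates of a code follows Karthik & Navon (2021).
- Our counting argument is in the style of expander codes (Sipser & Spielman, 1996), and uses the expanders of Guruswami et al. (2009).
- The block matrices in the proof of Theorem 2 are those of Deshpande & Vempala (2006), as analyzed by Guruswami & Sinop (2012).

## LIMITS OF SELF-RANK ESTIMATION AND SAMPLING

We begin with the guarantee that the lower bound must meet. It is the analysis of Guruswami & Sinop (2012), with the condition number retained.

**Theorem 1.** Given a rational matrix $\mathbf A$ of full row rank, a target rank $K<N$ and a rational $\kappa\ge\kappa(\mathbf A)$, a deterministic polynomial-time algorithm finds $\mathbb S$ with $|\mathbb S|\le\lceil r^*\rceil$ and $\|\mathbf A-\pi_{\mathbb S}(\mathbf A)\|_F^2\le\|\mathbf A-\mathbf A_K\|_F^2$.

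Since $S_K\ge K$, this approximates the self-rank within $\lceil r^*\rceil/K$.

To state the converse, let $\langle\mathbf A\rangle$ be the encoding length of $\mathbf A$. An algorithm *distinguishes* two cases if, for all sufficiently large $N$, it accepts every matrix in the first and rejects every matrix in the second.

**Definition 1.** Two cases are *hard to distinguish* if both of the following hold.

- (H1) No deterministic algorithm distinguishes them in time $F(N)\langle\mathbf A\rangle^{O(1)}$ with $F$ computable.
- (H2) For some constant $c$, no deterministic polynomial-time algorithm distinguishes them on inputs with $\langle\mathbf A\rangle\le N^c$.

Condition (H1) covers algorithms designed for many samples in low dimension. Condition (H2) shows that polynomially many samples are enough for hardness.

Logarithms are to base 2. Fix any computable, nondecreasing, unbounded function $\omega:\mathbb N\to\mathbb N$, and put $\Gamma(N)=(\log N)^{\omega(N)}$. ETH is the assumption that 3-SAT on $n$ variables cannot be solved in time $2^{o(n)}$. It implies $\mathrm{FPT}\ne\mathrm W[1]$.

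**Theorem 2.** Let the integer $K=K(N)\ge1$ and the rational $\kappa=\kappa(N)>1$ be computable in time $N^{O(1)}$, with $K=o(N)$. Fix $\varepsilon\in(0,1)$, and consider rational matrices with $N$ rows, rank $N$ and $\kappa(\mathbf A)=\kappa$.

**(a)** Assume ETH, and let $K\ge\Gamma(N)$ for large $N$. It is hard to distinguish
$$S_K(\mathbf A)=K\qquad\text{from}\qquad S_K(\mathbf A)\ge K+(1-\varepsilon)(r^*-K).$$

**(b)** Assume $\mathrm{FPT}\ne\mathrm W[1]$. It is hard to distinguish
$$S_K(\mathbf A)\le\omega(N)K+\Gamma(N)\qquad\text{from}\qquad S_K(\mathbf A)\ge K+(1-\varepsilon)(r^*-K).$$

Part (b) is informative when its two cases are disjoint. The following remarks describe two extremes of equation 1 and the consequence for sampling.

**Remark 1-** Fix a rational $\kappa>1$ and take $K=\lfloor\sqrt N\rfloor$. Then $r^*/K\to\kappa^2$. *Any* $\lceil\kappa^2K\rceil$ linearly independent columns reach the rank-$K$ error, because they capture energy at least $\kappa^2K\sigma_N^2\ge K\sigma_1^2$. Under ETH, no efficient algorithm improves on this arbitrary choice by a constant factor, even when $K$ columns suffice.

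**Remark 2-** Take $\kappa=N$, so that $r^*\sim\sqrt{KN}$. For $K=\lfloor N^\gamma\rfloor$ with rational $0<\gamma<1$, the threshold under ETH is $\sqrt{N/K}$, including the leading constant. For $K=1$, part (b) with $\omega(N)$ of order $\log\log N$ rules out the factor $N^{1/2-\varepsilon}$. Theorem 1 achieves $\sqrt N+2$.

**Remark 3-** The hard instances have $\|\mathbf A-\mathbf A_K\|_F^2=N-K$, so a proposed subset can be checked exactly. Theorem 2 therefore applies to algorithms that select samples, as well as to those that only estimate their number. The reductions are deterministic. Randomized methods, including any polynomial-time version of adaptive SP-RD, are covered under the randomized forms of the assumptions.

**Remark 4-** Theorem 2 of Anonymous (n.d.) asserts that $K$ columns achieve the squared-error ratio $1+(\kappa^2-1)/(N-K)$. That statement is false, and we do not use it. For $N=20$, $K=d=2$ and $\kappa=2$, the matrix of equation 7 has ratio at least $16/13>7/6$, by equation 8.

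Theorem 2 is a special case of the next result. A matrix with $N$ rows is *in general position* if it has at least $N$ columns and every $N$ of them are linearly independent.

**Theorem 3.** Suppose that the following can be computed in time $N^{O(1)}$: a rational matrix $\mathbf B$ with $N$ rows in general position, a basis of a subspace $\mathcal U\subseteq\mathbb Q^N$ of dimension $d\ge1$, and a rational $\xi>0$. Fix $\eta\in(0,1)$ and assume ETH. Among rational matrices with $\mathbf A\mathbf A^T=\mathbf B\mathbf B^T$, the following cases are hard to distinguish.

- **Yes:** the span of some set of at most $(1+\eta)d+\Gamma(N)$ columns of $\mathbf A$ contains $\mathcal U$.
- **No:** $|\mathrm{OPT}_r(\mathbf A)-\mathrm{OPT}_r(\mathbf B)|\le\xi$ for every $1\le r\le N$.

Under $\mathrm{FPT}\ne\mathrm W[1]$, the same holds with $\omega(N)d$ in place of $(1+\eta)d$.

Thus an explicit matrix in general position with no good subset gives a computational lower bound with the same spectrum, for all subset sizes at once. The proofs are in the supplementary material.

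## CONCLUSION

Under ETH, and for $(\log N)^{\omega(1)}\le K=o(N)$, the worst-case accuracy of self-rank estimation is given by equation 1. In this range, the number of samples an efficient algorithm needs on datasets of the smallest self-rank is asymptotically the number that suffices for every dataset.

We do not prove NP-hardness, and we do not determine the sharp threshold for $K=\Theta(N)$ or polylogarithmic $K$. The hard datasets have the prescribed condition number, but they contain very short and nearly parallel samples. The results therefore leave room for guarantees under conditions on individual samples or under random noise.

---

# Supplementary Material

The reduction has three steps. The first produces groups of vectors in which a solution is a choice of one vector per group with small rank. The second removes the restriction to one vector per group, so that a negative instance has no dependency among any $N$ vectors. The third inserts these vectors into a given dataset.

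Throughout, $f$ denotes a computable function that may change from line to line, and $\mathbf e_\alpha$ is a coordinate vector. We write $\mathbf w_D(j)=(1,j,\dots,j^{D-1})^T$. Any $D$ or fewer of these vectors, with distinct $j$, are linearly independent. The *nullity* of a family of vectors is its size minus its rank.

## VECTORS WITH A HIDDEN LOW-RANK SUBSET

We use two published results.

- Multicolored Clique is $\mathrm W[1]$-hard (Fellows et al., 2009). Given a graph whose $n$ vertices have $k$ colors, it asks for a clique with one vertex of each color.
- Under ETH, there is $\gamma<1$ for which the following gap problem has no $f(k)n^{O(1)}$-time algorithm (Guruswami et al., 2024, Theorems 1.2 and 1.3). The input is a system of at most $k$ binary constraints on at most $k$ variables, over an alphabet of size $n$. Either it is satisfiable, or no assignment satisfies more than a $\gamma$ fraction of the constraints. In their construction the number of constraints is bounded in terms of the parameter, which allows this formulation.

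Given $\ell$ groups of vectors, a *transversal* takes exactly one vector from each group. A *partial transversal* takes at most one.

**Lemma 4.** Fix $\eta'\in(0,1)$. An instance of either problem can be mapped in time $f(k)n^{O(1)}$ to $\ell\le f(k)$ groups of integer vectors, with the following properties.

- For a negative instance, every partial transversal is linearly independent.
- For a positive instance, some transversal has rank at most $\ell-1$ in the clique case, and at most $\eta'\ell$ in the gap case.

**Proof.** *Clique.* Number the vertices by distinct integers. Use one group for each color and one for each pair of colors, so $\ell=k+\binom k2$. Each vector has two blocks.

The first block depends only on the group. It is one of the vectors $\mathbf e_1,\dots,\mathbf e_{\ell-1},-\sum_i\mathbf e_i$, a different one for each group. The second block is indexed by ordered pairs of distinct colors. A vertex $v$ of color $i$ has entry $v$ in every position $(i,j)$. An edge $uv$ with colors $i,j$ has entry $-u$ in position $(i,j)$ and $-v$ in position $(j,i)$. All other entries are zero.

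By the first block, a dependency in a partial transversal uses all groups with equal coefficients. By the second, such a dependency exists exactly when the chosen vertices and edges form a clique.

*Gap problem.* Choose a constant $\tau$ with $\gamma^\tau\le\eta'/2$, and replace the constraints by the conjunctions of all their $\tau$-tuples. There are now $c\le k^\tau$ constraints, each on at most $2\tau$ variables. In a negative instance, no assignment satisfies more than $\eta'c/2$ of them. Put

$$a=\lceil2/\eta'\rceil,\qquad D=k(ac)^2,\qquad h=aD,\qquad b=\lfloor\eta'c/2\rfloor.$$

Take a prime $p$ between $\max\{h,\lceil n^{1/k}\rceil\}$ and twice that number, so $p^k\le(4h)^kn$. Identify the alphabet with distinct polynomials of degree less than $k$ over $\mathbb F_p$.

There are $\ell=ch$ groups, indexed by $(i,j)\in[c]\times[h]$. An element of group $(i,j)$ is a pair $(v,z)$. Here $v$ is a satisfying assignment to the variables of constraint $i$. The vector $z\in\mathbb F_p^k$ is arbitrary, except that $z_x$ equals the value of the polynomial $v(x)$ at $j$ for every variable $x$ of that constraint. The element is represented by

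$$\big(\mathbf e_{(i,v)}\otimes\mathbf w_D(j)\big)\oplus\big(\mathbf e_{(j,z)}\otimes\mathbf w_b(i)\big).$$

A satisfying assignment determines one $v$ for each $i$ and one $z$ for each $j$. The resulting transversal has rank at most $cD+hb\le\eta'\ell$.

Now take a negative instance. Suppose that a nonempty partial transversal has a dependency in which every coefficient is nonzero. Elements with the same $(i,v)$ have distinct $j$. By the first block, each pair $(i,v)$ that occurs does so with more than $D$ values of $j$. Each $i$ has at most $h=aD$ elements, so at most $ac$ pairs $(i,v)$ occur.

Likewise, each pair $(j,z)$ that occurs does so with more than $b$ values of $i$, hence with more than $\eta'c/2$. The corresponding local assignments cannot all be consistent. Two of them therefore give different polynomials to a common variable, and these polynomials agree at $j$.

For a fixed inconsistent pair of local assignments, this can happen at fewer than $k$ values of $j$. So at most $k(ac)^2=D$ values of $j$ occur in total, a contradiction. ∎

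The second step needs a family of maps with few collisions. Equation 3 below is the expansion theorem of Guruswami et al. (2009), in the additive form observed by Cheraghchi (2010). We include its proof because we use only some of the evaluation points.

**Lemma 5.** Let $h\ge2$ be a power of two, let $m,n\ge1$, and let $\Delta>\Lambda:=2m^2h$. There are an abelian group $G$ with $|G|\le(2\Delta)^{2m}n^2$ and maps $g_1,\dots,g_\Delta:[n]\to G$, constructible in time $|G|^{O(1)}$, with the following property. Put $\psi_j(u,v)=u+g_j(v)$. Then every $P\subseteq G\times[n]$ with $|P|\le h^m$ satisfies

$$\sum_{j=1}^{\Delta}\big(|P|-|\psi_j(P)|\big)\le\Lambda|P|.\tag{2}$$

**Proof.** Let $q$ be the least power of two with $q\ge\Delta$ and $q^m\ge n$. Let $G$ be the field $\mathbb F_q[Y]/(E)$, where $E$ is irreducible of degree $2m$. Since $q\le2\max\{\Delta,n^{1/m}\}$, the size bound holds.

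For $u\in G$, let $u_i(Y)$ be the representative of $u^{h^i}$ of degree less than $2m$. Fix distinct $y_1,\dots,y_\Delta\in\mathbb F_q$, and define

$$\phi_j(u)=(u_0(y_j),\dots,u_{m-1}(y_j)).$$

This map is additive, because $h$ is a power of the characteristic. Its kernel thus has at least $q^m\ge n$ elements. Let $g_j$ be any injection of $[n]$ into the kernel.

We first show that every $Q\subseteq G$ with $|Q|\le h^m$ satisfies

$$\sum_j|\phi_j(Q)|\ge(\Delta-\Lambda)|Q|.\tag{3}$$

Suppose not. By counting coefficients, there is a nonzero polynomial

$$\Phi=\sum_{0\le e<|Q|}p_e(Y)\,Y_0^{e_0}\cdots Y_{m-1}^{e_{m-1}},\qquad\deg p_e<\Delta-\Lambda,$$

that vanishes at every point $(y_j,\phi_j(u))$ with $u\in Q$. Here $e_0,\dots,e_{m-1}$ are the base-$h$ digits of $e$.

For $u\in Q$, the polynomial $\Phi(Y,u_0(Y),\dots,u_{m-1}(Y))$ has degree less than $\Delta$ and has $\Delta$ roots. So it is identically zero. Divide all $p_e$ by the highest power of $E$ that divides them all, which preserves these identities, and reduce modulo $E$. This gives a nonzero polynomial $\sum_e\bar p_eZ^e$ over $G$, of degree less than $|Q|$, that vanishes on $Q$. The contradiction proves equation 3.

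Now let $Q_t$ be the set of $u$ that occur in at least $t$ pairs of $P$. Then $|P|=\sum_{t\ge1}|Q_t|$. If $y\in\phi_j(Q_t)$, then $\psi_j(P)$ has at least $t$ elements in $\phi_j^{-1}(y)$, since $g_j$ is an injection into $\ker\phi_j$. Hence $|\psi_j(P)|\ge\sum_t|\phi_j(Q_t)|$. Summing over $j$ and applying equation 3 proves equation 2. ∎

The next lemma passes from partial transversals to arbitrary sets of $N$ vectors. It almost preserves the ratio of rank to size.

**Lemma 6.** Let $\ell$ groups of integer vectors $\mathbf b_{i,v}$ be given, with total encoding length $n$, together with integers $a,N\ge2$. In time $f(\ell,a)(nN)^{O(1)}$ one can construct an integer matrix $\mathbf X$ and an integer $s$ with $a\le s\le f(\ell,a)(\log N)^{4\ell}$, such that:

1. If some transversal has rank at most $\rho$, then some $s$ columns of $\mathbf X$ have rank at most $(\rho/\ell+1/a)s$.
2. If every partial transversal is independent, then every set of at most $N$ columns of $\mathbf X$ is independent.

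**Proof.** Let $h$ be the least power of two that is at least $4a(\ell+1)\lceil\log N\rceil^2$. Let $m$ be least with $h^m\ge N$. Set

$$\Lambda=2m^2h,\qquad D=(\ell+1)\Lambda,\qquad\Delta=aD,\qquad s=\ell\Delta^\ell.$$

Then $2\Delta\le h^2$, which gives the bound on $s$. The group of Lemma 5 has size at most $h^{4m}n^2\le(hN)^4n^2$. Since $(\log N)^{4\ell}\le f(\ell)N$, the construction below takes the stated time.

Number the vectors in each group by elements $v$ of $[n]$. There is one column for each $(\theta,z,i,v)$, where $\theta\in[\Delta]^\ell$, $z\in G$, and $\mathbf b_{i,v}$ is a given vector. Let $\theta_{-i}$ be $\theta$ with its $i$th coordinate deleted. The *point* and the *line* of the column are

$$\mathsf p=(\theta,z),\qquad\mathsf l=(i,\;\theta_{-i},\;z-g_{\theta_i}(v),\;v).$$

The column itself is

$$\big(\mathbf e_{\mathsf p}\otimes\mathbf b_{i,v}\big)\oplus\big(\mathbf e_{\mathsf l}\otimes\mathbf w_D(\theta_i)\big).\tag{4}$$

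A column is determined by its line and $\theta_i$. It is also determined by its point and $(i,v)$.

*Part 1.* Given the transversal $(v_1,\dots,v_\ell)$, put $z(\theta)=\sum_ig_{\theta_i}(v_i)$, and take the $s$ columns $(\theta,z(\theta),i,v_i)$. They use $\Delta^\ell$ points, each contributing rank at most $\rho$. Since $z(\theta)-g_{\theta_i}(v_i)$ does not depend on $\theta_i$, they use only $\ell\Delta^{\ell-1}$ lines, each contributing rank at most $D$. Their rank is at most

$$\rho\Delta^\ell+D\ell\Delta^{\ell-1}=(\rho/\ell+1/a)s.$$

*Part 2.* Suppose that a nonempty set $\Sigma$ of at most $N$ columns has a dependency in which every coefficient is nonzero. Let $\mathcal L$ be the set of its lines, and let $\mathcal T$ be the set of its triples $(\theta,z,i)$. By the second block of equation 4, each line in $\mathcal L$ carries more than $D$ columns of $\Sigma$. Thus

$$|\Sigma|>D|\mathcal L|.\tag{5}$$

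Consider a point that carries $y\ge1$ columns of $\Sigma$, coming from $y'$ different groups. By the first block, the corresponding vectors $\mathbf b_{i,v}$ are dependent. They cannot form a partial transversal, so $y-y'\ge1$. As $y'\le\ell$, this gives $y\le(\ell+1)(y-y')$. Summing over points,

$$|\Sigma|\le(\ell+1)(|\Sigma|-|\mathcal T|).\tag{6}$$

Fix $(i,\theta_{-i})$, and let $P=\{(u,v):(i,\theta_{-i},u,v)\in\mathcal L\}$. Then $|P|\le N\le h^m$. The columns of $\Sigma$ with this $(i,\theta_{-i})$ and with $\theta_i=j$ correspond bijectively to a subset $P_j\subseteq P$. Their triples correspond bijectively to $\psi_j(P_j)$. Their contribution to $|\Sigma|-|\mathcal T|$ is therefore

$$|P_j|-|\psi_j(P_j)|\le|P|-|\psi_j(P)|.$$

Sum over $j$ using equation 2, and then over $(i,\theta_{-i})$. We obtain $|\Sigma|-|\mathcal T|\le\Lambda|\mathcal L|$. By equation 6, $|\Sigma|\le D|\mathcal L|$, contradicting equation 5. ∎

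## HIDING THE VECTORS IN A DATASET

We reduce dimension with the rank-preserving maps of Gabizon & Raz (2008), in the following integer form.

**Lemma 7.** Let $\mathbf Y\in\mathbb Z^{p\times r}$ have rank $r$ and entries of absolute value at most $\beta$. Let $J$ be a set of $r$ positive integers, and put $\mathbf T_J=(t^{jb})_{j\in J,\,b\in[p]}$. If $t>(pr\beta)^r$, then $\mathbf T_J\mathbf Y$ is nonsingular.

**Proof.** Regard the determinant as a polynomial in $t$. By Cauchy–Binet it equals $\sum_I\det\mathbf T_{J,I}\det\mathbf Y_I$, where $I$ ranges over sets of $r$ rows. With $I$ and $J$ listed in increasing order, $\det\mathbf T_{J,I}$ has degree exactly $\sum_aj_ai_a$, by the strict rearrangement inequality.

The row basis of $\mathbf Y$ chosen greedily from the last row upward dominates every other row basis coordinatewise. So it alone contributes the highest degree, and the polynomial is nonzero. Its coefficients are integers whose absolute values sum to at most $\binom pr(r!)^2\beta^r\le(pr\beta)^r$. No real root exceeds this bound. ∎

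**Lemma 8.** Given $\mathbf B$, $\mathcal U$ and $\xi$ as in Theorem 3, and an integer matrix $\mathbf X$, one can construct in polynomial time a rational matrix $\mathbf A$ with $\mathbf A\mathbf A^T=\mathbf B\mathbf B^T$, such that:

1. If a set $\mathbb H$ of columns of $\mathbf X$ has nullity at least $d$, then the span of some $|\mathbb H|$ columns of $\mathbf A$ contains $\mathcal U$.
2. If every set of at most $N$ columns of $\mathbf X$ is independent, then $|\mathrm{OPT}_r(\mathbf A)-\mathrm{OPT}_r(\mathbf B)|\le\xi$ for all $1\le r\le N$.

**Proof.** After rescaling $\mathbf B$ and $\xi$, assume that $\mathbf B$ is integral, with columns $\mathbf b_1,\dots,\mathbf b_{M_0}$. Compute an integer $M_0\times d$ matrix $\mathbf V$ such that the columns of $\mathbf B\mathbf V$ span $\mathcal U$. Let $\mathbf X$ be $p\times m$.

*Construction.* Let $\mathbf T$ and $\mathbf T'$ be the $M_0\times p$ and $d\times m$ matrices with entries $t^{jb}$, and put $\mathbf Z=\mathbf T\mathbf X$. By Cramer's rule, the kernel of every column submatrix of $\mathbf X$ has an integer basis of polynomial bit length. Lemma 7 therefore lets us fix an integer $t$ of polynomial bit length for which both of the following hold.

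- In case 1, $\mathbf T'$ maps $\{\mathbf x:\mathbf X\mathbf x=0,\ \operatorname{supp}\mathbf x\subseteq\mathbb H\}$ onto $\mathbb Q^d$.
- In case 2, every minor of $\mathbf Z$ of order at most $N$ is nonzero.

Put $w=NM_0+1$. With $\delta$ as an indeterminate, define

$$\mathbf C=\operatorname{diag}(\delta,\delta^2,\dots,\delta^{M_0})\,\mathbf Z+\delta^w\mathbf V\mathbf T',\qquad\mathbf G=\mathbf I-\delta^{2w}\mathbf C\mathbf C^T.$$

Let $\mathbf c_i$ be the columns of $\mathbf C$. For $a\in[M_0]$, let $\mathbf q_a$ be the vector whose $i$th entry is the determinant of $\mathbf G$ on rows $(1,\dots,a-1,i)$ and columns $(1,\dots,a)$. Its entries are integer polynomials in $\delta$, and $\mathbf q_a\equiv\mathbf e_a\pmod{\delta^w}$.

Call the sum of the absolute values of all coefficients of all entries the *weight* of a polynomial vector or matrix. The permutation expansion of determinants gives an integer $\beta\ge2$, computable in polynomial time, that bounds the weights of $\mathbf C$ and of all $\mathbf B\mathbf q_a$ and $\mathbf B\mathbf c_i$. Put $H=\beta^N$. Fix a rational $\delta>0$ of polynomial bit length with

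$$\delta H<1,\qquad4\delta H\|\mathbf B\|_F^2\le\xi.$$

Then $\mathbf G$ is positive definite. Its $LDL^T$ factorization reads $\mathbf G=\sum_a\gamma_a\mathbf q_a\mathbf q_a^T$, where $1/\gamma_a>0$ is the product of the leading principal minors of orders $a-1$ and $a$.

Write $\gamma_a=x/y=xy/y^2$ with positive integers $x,y$, and expand $xy$ in binary. Every power of two is a square or a sum of two equal squares. Hence $\gamma_a=\sum_es_{a,e}^2$ for polynomially many nonzero rationals $s_{a,e}$.

Let $\mathbf A$ consist of the columns $s_{a,e}\mathbf B\mathbf q_a$ and $\delta^w\mathbf B\mathbf c_i$. Then

$$\mathbf A\mathbf A^T=\mathbf B(\mathbf G+\delta^{2w}\mathbf C\mathbf C^T)\mathbf B^T=\mathbf B\mathbf B^T.$$

*Case 1.* If $\mathbf X\mathbf x=0$, then $\mathbf B\mathbf C\mathbf x=\delta^w\mathbf B\mathbf V\mathbf T'\mathbf x$. As $\mathbf x$ ranges over the kernel vectors supported on $\mathbb H$, the right side ranges over $\mathcal U$. So the span of the columns $\mathbf B\mathbf c_i$, $i\in\mathbb H$, contains $\mathcal U$.

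*Case 2.* Take $Q\subseteq[M_0]$ and $I\subseteq[m]$ with $1\le|Q|+|I|\le N$, and form the exterior product

$$\Omega=\bigwedge_{a\in Q}\mathbf B\mathbf q_a\wedge\bigwedge_{i\in I}\mathbf B\mathbf c_i.$$

Write $\mathbf b_Q=\bigwedge_{a\in Q}\mathbf b_a$. As a polynomial in $\delta$,

$$\Omega\equiv\sum_{J\subseteq[M_0]\setminus Q,\ |J|=|I|}\delta^{\sum_{j\in J}j}\,\det\mathbf Z_{J,I}\;\mathbf b_Q\wedge\mathbf b_J\pmod{\delta^w}.$$

The smallest exponent $e$ is less than $w$. It is attained only by the set $J_0$ of the $|I|$ smallest indices outside $Q$. Its coefficient $\Omega_0=\det\mathbf Z_{J_0,I}\,\mathbf b_Q\wedge\mathbf b_{J_0}$ is a nonzero integer vector, by the choice of $t$ and general position.

Weight is submultiplicative under exterior products. So at our value of $\delta$,

$$\|\delta^{-e}\Omega-\Omega_0\|\le\delta H<1\le\|\Omega_0\|.$$

It follows that $\Omega\ne0$, and that the unit vectors in the directions of $\Omega$ and $\Omega_0$ are within $2\delta H$ of each other.

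Since $\mathbf A\mathbf A^T=\mathbf B\mathbf B^T$, the two matrices have the same squared projection error on every subspace. For a subspace represented by a unit exterior product $\widehat\Omega$, this error is $\sum_j\|\widehat\Omega\wedge\mathbf b_j\|^2$. That is a quadratic form in $\widehat\Omega$ of operator norm at most $\|\mathbf B\|_F^2$. Therefore the error of the family indexed by $(Q,I)$ is within $4\delta H\|\mathbf B\|_F^2\le\xi$ of the error of the columns $Q\cup J_0$ of $\mathbf B$.

Every nonempty set of at most $r$ columns of $\mathbf A$ has the same span as such a family with $|Q|+|I|\le r$. Conversely, every set $Q$ of at most $r$ columns of $\mathbf B$ is matched by taking $I=\emptyset$. This proves case 2. ∎

## PROOFS OF THEOREMS

Write $\bar N=N-K$ and $L=\kappa^2$. Equation 1 is equivalent to

$$(r^*-K)(\bar N+Lr^*)=(L-1)K\bar N.$$

**Proof of Theorem 1:** Let $\lambda$ be the eigenvalues of $\mathbf A\mathbf A^T$, and let $e_r$ be the elementary symmetric polynomials. Derandomized volume sampling finds, in polynomial time, $r$ columns with squared error at most $(r+1)e_{r+1}(\lambda)/e_r(\lambda)$ (Deshpande & Rademacher, 2010). This ratio is Schur-concave (Guruswami & Sinop, 2012, Theorem 3.1).

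We may therefore replace the largest $K$ eigenvalues by their mean, and the other $\bar N$ by their mean. This preserves the rank-$K$ error and does not increase the condition number. Note that $r^*$ is increasing in $\kappa$. After scaling, it remains to consider $K$ eigenvalues equal to $L$ and $\bar N$ equal to 1, and to show that the bound is at most $\bar N$ whenever $r^*\le r\le N$. The case $L=1$ is immediate, so let $L>1$ and $t=r-K$.

Choose an $r$-subset $I$ of $[N]$ with probability proportional to $\prod_{i\in I}\lambda_i$. Let $X$ count the large eigenvalues outside $I$. Then

$$\frac{(r+1)e_{r+1}(\lambda)}{e_r(\lambda)}=\mathbb E\sum_{i\notin I}\lambda_i=\bar N-t+(L-1)\,\mathbb EX.$$

The probability of $X=x$ is proportional to $\binom Kx\binom{\bar N}{t+x}L^{-x}$. Comparing consecutive probabilities and summing gives $L\,\mathbb E[X(X+t)]=\mathbb E[(K-X)(\bar N-t-X)]$. Equivalently,

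$$(L-1)\,\mathbb EX^2+\big((L-1)t+N\big)\,\mathbb EX=K(\bar N-t).$$

Suppose $\mathbb EX>t/(L-1)$. Substituting this and $\mathbb EX^2\ge(\mathbb EX)^2$ yields $t(\bar N+Lr)<(L-1)K\bar N$, which contradicts $r\ge r^*$. Hence $(L-1)\mathbb EX\le t$, as required. ∎

**Proof of Theorem 3:** Start from an instance with parameter $k$ and size $n$. Apply Lemmas 4 and 6 with the following choices.

- Under ETH, use the gap problem. Put $\nu=1/(1+\eta)$, and fix constants $\eta'$ and $a$ with $\eta'+1/a\le1-\nu$.
- Under $\mathrm{FPT}\ne\mathrm W[1]$, use Multicolored Clique. Put $a=2\ell$ and $\nu=1/(2\ell)$.

In both cases $\nu s\ge1$, and a positive instance gives $s$ columns of nullity at least $\nu s$. A negative instance gives no dependency among at most $N$ columns.

Replace $\mathbf X$ by the block-diagonal matrix with $\lceil d/(\nu s)\rceil\le N$ copies of it. The negative property is preserved. A positive instance now gives at most $d/\nu+s$ columns of nullity at least $d$. Apply Lemma 8 to obtain $\mathbf A$.

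There is a computable $N_0(k)$ such that $s\le\Gamma(N)$ and $2\ell\le\omega(N)$ for all $N\ge N_0(k)$. Indeed, it suffices that $\omega(N)\ge4\ell+1$ and $\log N\ge f(\ell,a)$. For these $N$, positive instances map to the Yes case and negative instances to the No case. The running time and $\langle\mathbf A\rangle$ are at most $f(k)(nN)^{O(1)}$.

Suppose that an algorithm violates Definition 1. Enlarge $N_0(k)$, if necessary, to exceed the constant from which it is correct. For (H1), take $N=N_0(k)$. For (H2), take $N=\max\{N_0(k),f(k),n\}$, so that $\langle\mathbf A\rangle\le N^c$ for a constant $c$. In either case the algorithm solves the original problem in time $f(k)n^{O(1)}$, contrary to the assumption. ∎

**Proof of Theorem 2:** Take $d=\lceil(1-\varepsilon/2)K\rceil$ in part (a), and $d=K$ in part (b). Choose $d$ disjoint blocks of $q=\lfloor N/d\rfloor$ coordinates. Let $\mathcal U$ be the span of their indicator vectors, and let $\mathbf\Pi$ be the orthogonal projection onto $\mathcal U$. Define

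$$\mathbf B=\mathbf I+(\kappa-1)\mathbf\Pi,\qquad\mathbf B\mathbf B^T=\mathbf I+(L-1)\mathbf\Pi.\tag{7}$$

This matrix is rational, square and nonsingular. Every $\mathbf A$ with $\mathbf A\mathbf A^T=\mathbf B\mathbf B^T$ has $\kappa(\mathbf A)=\kappa$. Since $d\le K$, it also has $\|\mathbf A-\mathbf A_K\|_F^2=\bar N$.

*The errors of $\mathbf B$.* Any $t$ columns from one block have Gram matrix $\mathbf I+\frac{L-1}q\mathbf 1\mathbf 1^T$. Each has inner product $\kappa/\sqrt q$ with the normalized indicator of that block. The squared projection of this indicator onto their span is therefore

$$\varphi(t)=\frac{Lt}{q+(L-1)t}.$$

A set of $r$ columns, with $t_b$ of them in block $b$, has error $N-r+(L-1)\sum_b(1-\varphi(t_b))$. The function $\varphi$ is increasing and concave, so

$$\mathrm{OPT}_r(\mathbf B)\ge N-r+(L-1)d\,\frac{dq-r}{dq+(L-1)r}.\tag{8}$$

Since $r^*\le K+\sqrt{KN}=o(N)$, we have $d(\bar N-r^*)\ge(1-\varepsilon)K\bar N$ for large $N$. Also $dq\ge\bar N$, and the fraction in equation 8 is increasing in $dq$. Hence every integer $r<K+(1-\varepsilon)(r^*-K)$ satisfies

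$$\mathrm{OPT}_r(\mathbf B)\ge N-r+\frac{(L-1)d(\bar N-r^*)}{\bar N+Lr^*}\ge N-r+(1-\varepsilon)(r^*-K)>\bar N.\tag{9}$$

Let $c$ be a common denominator of the entries of $\mathbf B$. Each squared projection error of $c\mathbf B$ is a rational number whose denominator divides a Gram determinant. That determinant is at most $\|c\mathbf B\|_F^{2N}$. So in equation 9, $\mathrm{OPT}_r(\mathbf B)$ exceeds $\bar N$ by at least $2\xi$, where

$$\xi=\tfrac12\,c^{-2}\|c\mathbf B\|_F^{-2N}.$$

Apply Theorem 3 with these $\mathbf B$, $\mathcal U$ and $\xi$.

*The No case.* We have $\mathrm{OPT}_r(\mathbf A)>\bar N$ for every $r$ covered by equation 9. Thus $S_K(\mathbf A)\ge K+(1-\varepsilon)(r^*-K)$.

*The Yes case of part (b).* Some set of at most $\omega(N)K+\Gamma(N)$ columns spans a space containing $\mathcal U$. Since $\mathcal U$ is the top $K$-dimensional left singular subspace, their error is at most $\bar N$.

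*The Yes case of part (a).* Use Theorem 3 with $\eta=\varepsilon/4$, and with $\max\{\omega-1,1\}$ in place of $\omega$. For large $N$, the number of columns needed to span a space containing $\mathcal U$ is at most

$$(1+\varepsilon/4)\big((1-\varepsilon/2)K+1\big)+K/\log N\le K.$$

Because $\mathbf A$ has rank $N$, we can extend a maximal independent subset of them to $K$ independent columns. By equation 7, every $K$-dimensional subspace containing $\mathcal U$ has error exactly $N-K$. Hence $S_K(\mathbf A)=K$. ∎
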